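# Correcting Adversarial Scores by Linear Programming in Score-based Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score-based Inverse Reinforcement Learning (SBIRL) fits a reward to logged trajectories that have each received one global score. Its guarantees assume centred noise. This paper lets some scores be arbitrary, for logs generated by a Markov policy over a horizon $T$.

Suppose first that, among the trajectories using any given transition, at most a fraction $c_0$ are wrongly scored, and that the other scores are exact. In a finite Markov Decision Process (MDP) with enough data, least absolute deviations then recovers the true return exactly. The constant $c_0$ is universal ($10^{-9}$ in our proof). It does not depend on the horizon, the number of states, the features, coverage or mixing.

Suppose next that the MDP is finite, returns lie in $[0,1]$, an adversary replaces any fraction $\varepsilon$ of the scores, and the others are accurate to $w$. From polynomially many trajectories, at most $\log_2(1/w)$ linear programs yield a return that is within $5w$ of the truth outside a set of probability $O(\varepsilon\log(1/w))$. With exact remaining scores, known dynamics and all-policy concentrability $C$, this gives regret $O(C\varepsilon\log(T/\varepsilon))$ in polynomial time. Regret of order $\min(1,C\varepsilon)$ is unavoidable, and least squares can fail when $\varepsilon$ is about $1/T$.

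**Keywords:** Inverse Reinforcement Learning, Trajectory Feedback, Robust Regression, Linear Programming, Markov Chains

## 1. INTRODUCTION

Reinforcement Learning (RL) optimises a reward, and in tasks involving people a good reward is hard to write down. Inverse RL infers one from expert demonstrations, which are costly. El Asri, Piot, Geist, Laroche and Pietquin [8] studied a cheaper route, SBIRL. A rater gives one score to each trajectory of an existing log, and a reward is fitted so that its sums match the scores. They motivated the method by error-prone raters and crowdsourced data, and analysed least squares under centred subgaussian noise.

Raters also make errors that do not average out. They may always misjudge a certain kind of dialogue, or they may lie. Such errors seem especially harmful here. With a label at every step, a majority vote repairs each transition separately. A wrong global score involves $T$ transitions at once, and no trajectory may ever be seen twice. The question of this paper is how many arbitrary scores an efficient learner can tolerate, and whether this number must shrink with the horizon.

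We give two answers for logs produced by a Markov policy. The first concerns errors that are *locally rare*: they affect at most a small constant fraction of the trajectories through each transition. Up to the constant, this is the condition under which step-by-step majority voting works. We show that it also suffices for global scores, once the square in SBIRL is replaced by an absolute value. The second answer concerns errors placed anywhere, in a finite MDP with bounded returns. We give a multiscale algorithm that is inaccurate on a set of trajectories only logarithmically larger than the corrupted one.

The theory of trajectory feedback has grown since [8], both online [7] and offline. Jia, Rakhlin and Xie [12] showed that state-action coverage suffices, and Ren and Xie [19] found the sharp horizon dependence for bounded unbiased scores. These analyses do not allow adversarial scores. Corruption has been studied with step-level rewards [20] and with preferences [16]. Those works also corrupt the trajectories and treat unknown dynamics, and their bounds have polynomial factors in the horizon.

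Robust regression does not settle the question either. The absolute loss corrects a constant fraction of adversarial labels for Gaussian designs [2, 6, 14]. Other efficient methods need moment conditions on the design [15], or errors at random locations [3, 5]. For general designs, it is NP-hard to satisfy even a small fraction of a nearly satisfiable linear system [10]. Logs obey no uniform moment condition, since the indicator of a transition of probability $p$ has kurtosis of order $1/p$. Our contribution is to show that the Markov property can replace such conditions.

Several ingredients are classical. The reduction from exact decoding to an inequality between $L^1$ masses is standard [2, 6], and so is the use of a shrinking residual threshold [17]. Our lemmas adapt the last-exit decomposition [4], the stopping arguments of John and Nirenberg [13] and Hoffmann-Jørgensen [11], and Gundy's decomposition [9]. The observation that a small return pins down its prefix and its suffix at a state appears in [12].

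## 2. FORMAL DESCRIPTION

Consider an MDP with a countable state space, finitely many actions, an initial distribution and a horizon $T\ge1$. A trajectory is $h=(s_0,a_1,s_1,\dots,a_T,s_T)$, and its $t$-th *transition* is $e_t=(t,s_{t-1},a_t,s_t)$. A *reward* is a real function $r$ on transitions. Its *return* is
$$R(h)=\sum_{t=1}^T r(e_t).$$
This includes the discounted linear model $\sum_t\gamma^t\theta^\top\phi(s_t)$ of [8]. Episodes that end early are padded with an absorbing state. Different rewards can have the same return [18], so our guarantees concern returns. The true return is $R_*$, and the data are scored trajectories $(h_i,v_i)_{1\le i\le n}$ with $n\ge2$.

**Assumption 1 (Markov logs).** *The $h_i$ are independent trajectories of one policy, whose possibly random action depends only on the time and the current state.*

This assumption holds throughout, and the learner need not know the policy. We write $\mathbb P$ and $\mathbb E$ for the law of a logged trajectory, and $\mathbb P(\cdot\mid e)$ for this law given that transition $e$ is used. Statements about returns refer to trajectories of positive probability.

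For any policy $\pi$, possibly history-dependent, write $\mathbb P_\pi$ and $\mathbb E_\pi$ for its law. Its *regret* is $\sup_{\pi'}\mathbb E_{\pi'}R_*-\mathbb E_\pi R_*$. The all-policy concentrability $C$ is the smallest number such that $\mathbb P_\pi(e)\le C\,\mathbb P(e)$ for all $\pi$ and $e$. It is used only to pass from returns to policies.

The first estimator is Least Absolute Deviations (LAD) over a class $\mathcal R$ of returns containing $R_*$:
$$\hat R\in\operatorname*{argmin}_{R\in\mathcal R}\sum_{i=1}^n|v_i-R(h_i)|.\tag{1}$$
With linear features, this is a linear program.

The second estimator has one parameter per transition. It takes a tolerance $w\in(0,1/4]$ and uses a universal constant $L$, fixed in Appendix E. Let $\operatorname{clip}_x$ denote projection onto $[-x,x]$.

**Pruned LAD.** Project the scores onto $[0,1]$. Set $\hat r=0$ and $u=1$, and declare all trajectories active. At any moment, the residuals are $y_i=v_i-\hat R(h_i)$, and an *outlier* is an active trajectory with $|y_i|>u$. While $u\ge4w$, perform the following round.

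1. As long as there is a transition such that more than a tenth of the active trajectories using it are outliers, delete that transition and deactivate all trajectories using it.
2. Among rewards $g$ with $|g|\le Lu$, find one whose return $G$ minimises
$$\sum_{i\text{ active}}\big(|\operatorname{clip}_{Lu}(y_i)-G(h_i)|-u/4\big)_+ .\tag{2}$$
3. Replace $\hat r$ by $\hat r+g$ and $u$ by $u/2$.

The algorithm solves at most $\log_2(1/w)$ linear programs, each with at most $n(T+1)$ variables. Transitions absent from the data keep reward zero. Neither the dynamics nor the amount of corruption is an input.

## 3. ANALYSIS

Let $c_0=10^{-9}$. The letter $K$ denotes universal constants that may change from line to line.

### 3.1 Propagation of errors

Wrong scores can pull LAD in a direction $F$ only if they carry about half of the $L^1$ mass of $F$. The first result shows that locally rare errors never do.

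**Theorem 1 (Propagation of errors: returns).** *Let $q$ map trajectories to $[0,1]$ and satisfy $\mathbb E[q\mid e]\le c_0$ for every transition $e$. Then every integrable return $F$ satisfies*
$$\mathbb E\big[q\,|F|\big]\le\tfrac14\,\mathbb E|F|.$$

PROOF. See Appendix B. □

The function $q$ may equal one on a set of probability $c_0$, chosen with knowledge of $F$. The return may take its large values on far rarer events. The proof shows that most large values of a return are witnessed by a single state or transition. It then passes from the local bound on $q$ to all the witnesses together, without a union bound over time.

The next statement converts errors on logged trajectories into errors on values.

**Proposition 1 (Propagation of errors: values).** *If $C<\infty$, then for every return $F$, policy $\pi$ and $u>0$,*
$$\mathbb E_\pi|F|\le300\,TC\,\mathbb E|F|,\qquad \mathbb E_\pi\min(|F|,1)\le100\,C\,\mathbb P(|F|>u)+K\sqrt{CT}\,u .$$

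PROOF. See Appendix C. □

### 3.2 A finite sample analysis for locally rare errors

We begin with a rater whose reliability depends on the whole trajectory. The number of states plays no role in this case.

**Theorem 2 (Unreliable rater).** *Let $(h_i,v_i,I_i)$ be independent copies of $(h,v,I)$, where $I\in\{0,1\}$ is unobserved and $\mathbb P(I=1\mid e)\le c_0$ for every transition $e$. Put $\eta=\mathbb E[(1-I)|v-R_*(h)|]$. Suppose that the returns in $\mathcal R$ take values in $[0,1]$, and that $\mathcal R$ contains a $1/n$-net of size $N$ for the supremum norm. With probability at least $1-\delta$, every solution of (1) satisfies*
$$\mathbb E|\hat R-R_*|\le8\eta+\frac{21\ln(3N/\delta)}{n}.$$

PROOF. See Appendix D. □

Nothing is assumed about $v$ when $I=1$. For $d$ linear features one can take $N\le(3n)^d$. By Proposition 1, an optimal policy for $\hat R$ has regret at most $600\,TC$ times this bound. Thus, if the reliable scores are exact, the wrong ones leave no asymptotic error.

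For the remaining results the MDP is finite. Let $D$ be the number of transitions of positive probability, let $p_{\min}$ be the smallest of these probabilities, and put
$$\alpha_n=\frac{D\ln n+\ln(1/\delta)}{n}.$$
The adversary may now inspect the entire log.

**Theorem 3 (Exact correction).** *If $\alpha_n\le p_{\min}/(KT^2)$, the following holds with probability at least $1-\delta$ over the trajectories. Let $A\subseteq\{1,\dots,n\}$ be any set that contains, for every transition, at most a fraction $c_0$ of the trajectories using it. For any $R_*$, any class $\mathcal R\ni R_*$ and any real scores, every solution of (1) satisfies*
$$\mathbb E|\hat R-R_*|\le\frac8n\sum_{i\notin A}|v_i-R_*(h_i)|.$$
*In particular, $\hat R=R_*$ if the scores outside $A$ are exact.*

PROOF. See Appendix D. □

No bound on rewards or scores is needed. The quantities $T$, $D$ and $p_{\min}$ affect the sample size but not the tolerated fraction.

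### 3.3 A finite sample analysis for arbitrary errors

An unrestricted adversary can take over rare transitions completely, so exact recovery is impossible. The aim becomes to confine the damage.

**Theorem 4 (Arbitrary errors).** *Suppose that the MDP is finite and $R_*$ takes values in $[0,1]$. With probability at least $1-\delta$ over the trajectories, the following holds for all scores. If $|v_i-R_*(h_i)|\le w$ for all but $\varepsilon n$ indices, then Pruned LAD with tolerance $w\in(0,1/4]$ outputs a reward with $|\hat r|\le2L$ and*
$$\mathbb P\big(|\hat R-R_*|>5w\big)\le K\,(\varepsilon+T^2\alpha_n)\ln\frac1w .$$

PROOF. See Appendix E. □

This bound involves neither $p_{\min}$ nor any eigenvalue or mixing time. Once $T^2\alpha_n\le\varepsilon$, it involves neither $T$ nor $D$. The learned return need not lie in $[0,1]$, so planning uses its projection $\bar R$ onto that interval.

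**Corollary 1.** *In the setting of Theorem 4, suppose that $C<\infty$ and that the dynamics are known. Put $\varepsilon'=\varepsilon+T^2\alpha_n$. In time polynomial in $n$, $D$ and $1/w$, one can compute a policy whose regret is, with probability at least $1-\delta$, at most*
$$K\Big(C\varepsilon'\ln\frac1w+\sqrt{CT}\,w\Big).$$
*If the uncorrupted scores are exact and $\varepsilon'\le1/4$, the choice $w=\varepsilon'/\sqrt T$ gives regret at most $KC\varepsilon'\ln(T/\varepsilon')$.*

PROOF. Round $\hat r$ to multiples of $w/T$, which changes each return by at most $w$. The accumulated rounded reward takes $O(T^2/w)$ values. Dynamic programming on the state and this accumulated reward therefore maximises $\mathbb E_\pi\bar R$ to within $2w$. Since $|\bar R-R_*|\le\min(|\hat R-R_*|,1)$, Theorem 4 and Proposition 1 with $u=5w$ bound $\sup_\pi\mathbb E_\pi|\bar R-R_*|$. The regret is at most twice this supremum plus $2w$. □

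## 4. EXAMPLES AND LIMITS

This section uses small constructed MDPs to test how far the results could be improved.

### 4.1 Locally rare errors

*The identifiability threshold is $1/4$.* Take the model of Theorem 2 with $\eta=0$, and replace $c_0$ by a number $c<1/4$. If two returns explain the same law of $(h,v)$, their difference $F$ has $\mathbb P(F\ne0\mid e)<1/2$ for all $e$.

We show by induction that the sum of the first $t$ terms of $F$ depends only on $s_t$. If this holds at time $t-1$, that sum depends only on $e_t$. Its negative is then the value taken with probability above $1/2$ by the remaining terms, whose law depends only on $s_t$. At $t=T$ this value is zero, so $F=0$.

At $c=1/4$ identification fails. Take two uniform actions $a_1,a_2\in\{0,1\}$ and the returns $1/2$ and $(1+a_1-a_2)/2$. When they differ, let the score be either one with equal probability. Each return is then contradicted on exactly a quarter of the trajectories through every transition.

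*Assumption 1 cannot be dropped.* Let $T$ be a power of two, with one state and actions $\pm1$. Log a uniformly chosen row of the Sylvester–Hadamard matrix. Every logged transition is used by at least half of the rows. The rows are linearly independent, so any assignment of scores to them is a return. Changing the score of one row is therefore undetectable, although it affects at most a fraction $2/T$ at each transition.

### 4.2 Arbitrary errors

*Comparison with SBIRL.* Let the initial state be "side" with probability $\rho$ and "main" otherwise, and let it never change. Actions are $\pm1$ and are logged uniformly, so $C=2$. Put $x(h)=1$ on side trajectories and $x(h)=\frac1T\sum_ta_t$ on main ones. Let $R_\theta=(1+\theta x)/2$ for $\theta\in[-1,1]$, with true parameter $1$. The adversary gives score $0$ to the side trajectories.

As $n\to\infty$, least squares minimises $(1-\rho)(\theta-1)^2/T+\rho(\theta+1)^2$. Its solution is negative if $\rho\ge1/T$, and the resulting policy has regret $1-\rho$. On main trajectories the mean of $|x|$ is at most $T^{-1/2}$, so estimator (1) with this feature fails in the same way if $\rho\ge T^{-1/2}$. By Corollary 1, Pruned LAD achieves any fixed positive regret for $\rho$ up to order $1/\ln T$.

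*Regret of order $C\varepsilon$ is unavoidable.* The argument follows [20]. Let $T=1$ and $C\ge2$. One action has return $1/2$. The other is logged with probability $1/C$. With probability $\rho=\min(1,C\varepsilon/4)$ it reaches a special state, whose return is either $0$ or $1$, and otherwise it returns $1/2$.

By Markov's inequality, with probability at least $3/4$ the special state occurs at most $\varepsilon n$ times. The adversary can then set every score to $1/2$. The regrets of any policy under the two hypotheses add up to $\rho/2$. Every learner thus has expected regret at least $3\rho/16$ under one of them.

*The factor $\sqrt T$ in front of $w$ is also unavoidable, up to a logarithm.* Take one state, uniform actions $\pm1$, and the two returns $\frac12\pm\frac{\kappa}{2T}\sum_ta_t$, where $\kappa=\min\big(1,w\sqrt{2T/\ln(8/\varepsilon)}\big)$. By Hoeffding's inequality, they differ from $1/2$ by more than $w$ with probability at most $\varepsilon/4$. Constant scores are again admissible with probability at least $3/4$, and the same argument gives expected regret at least $3\kappa/8$.

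## 5. CONCLUSION

Under a Markov logging policy, global scores contain enough redundancy for linear programming to correct adversarial errors. Locally rare errors are removed by using the absolute loss in SBIRL. In a finite MDP with bounded returns, arbitrary errors are confined by Pruned LAD, at the cost of a logarithmic factor.

Two quantitative gaps remain. The constant $c_0$ was not optimised and is far below the identifiability threshold $1/4$. We also do not know whether a polynomial-time algorithm can avoid the logarithm in Theorem 4. In addition, Pruned LAD is tabular, and its policy guarantee uses known dynamics.

## APPENDIX

A *cell* is either a transition or a pair $(t,s)$, which we call a state. A trajectory visits $2T+1$ cells $Z_0,\dots,Z_{2T}$, with states $S_t=Z_{2t}$ and transitions $E_t=Z_{2t-1}$. By Assumption 1 these cells form a Markov chain, and Lemmas 1–3 use nothing else about $\mathbb P$.

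For a set $B$ of cells, $\operatorname{hit}B$ is the event that some cell of $B$ is visited. A conditional expectation given a state is an average of conditional expectations given adjacent transitions. Upper bounds assumed for all transitions therefore hold for all cells. The same is true of empirical fractions.

## A. LAST-EXIT WEIGHTS

**Lemma 1.** *Let $B$ be a set of cells and $b=\mathbb P(\operatorname{hit}B)$. For $z\in B$, let $\lambda(z)$ be the probability, given a visit to $z$, that no later cell lies in $B$. Put $W=\sum_j\lambda(Z_j)\mathbf 1\{Z_j\in B\}$. Then, for all $\theta>0$,*
$$\mathbb EW=b,\qquad\mathbb EW^2\le2b,\qquad\mathbb P(\operatorname{hit}B,\ W\le\theta)\le\theta b .$$
*Consequently, for any $q$ with values in $[0,1]$ and any $c>0$:*

*(a) if $\mathbb E[q\mid z]\le c$ for all $z\in B$, then $\mathbb E[q\mathbf 1_{\operatorname{hit}B}]\le2\sqrt c\,b$;*

*(b) if $\mathbb E[q\mid z]\ge c$ for all $z\in B$, then $b\le2\,\mathbb Eq/c^2$.*

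PROOF. Let $J_j$ indicate that $Z_j$ is the last visited cell of $B$, and let $W_j$ be the $j$-th term of $W$. The Markov property gives $W_j=\mathbb E[J_j\mid Z_0,\dots,Z_j]$. Hence $\mathbb EW=b$ and
$$\mathbb E\Big[\sum_{k\ge j}W_k\,\Big|\,Z_0,\dots,Z_j\Big]=1\quad\text{on }\{Z_j\in B\}.\tag{3}$$
Since $W^2\le2\sum_jW_j\sum_{k\ge j}W_k$, it follows that $\mathbb EW^2\le2b$.

Write $W_{\le j}=\sum_{k\le j}W_k$. Then
$$\mathbb P(\operatorname{hit}B,\ W\le\theta)=\mathbb E\sum_jJ_j\mathbf 1\{W_{\le j}\le\theta\}=\mathbb E\sum_jW_j\mathbf 1\{W_{\le j}\le\theta\},$$
and the last sum is at most $\theta\mathbf 1_{\operatorname{hit}B}$.

In case (a), $\mathbb E[qW]\le cb$, so $\mathbb E[q\mathbf 1_{\operatorname{hit}B}]\le\theta b+cb/\theta$. Take $\theta=\sqrt c$. In case (b), the Cauchy–Schwarz inequality gives $cb\le\mathbb E[qW]\le\sqrt{2b\,\mathbb Eq}$. □

## B. PROPAGATION OF ERRORS: RETURNS

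Fix a reward $f$ with return $F$, and a level $u>0$. Call a cell $z$ *bad* if $\mathbb P(|F|>u\mid z)>1/5$, and *good* otherwise. Let $B$ be the set of bad cells, and put
$$b=\mathbb P(\operatorname{hit}B),\qquad p=\mathbb P(|F|>u).$$

**Lemma 2.** *We have $b\le50p$. Outside $\operatorname{hit}B$, we have $|F|\le6Tu$. For every integer $k\ge1$,*
$$\mathbb P(|F|>6ku,\ \text{not }\operatorname{hit}B)\le5\cdot4^{-k}p .$$

PROOF. The first claim is Lemma 1(b).

Split $F=F_{\le t}+F_{>t}$ at time $t$. The two parts are independent given $S_t$. At a good state $s$ of time $t$, we can therefore fix a value $-\beta(s)$ of $F_{\le t}$ such that
$$\mathbb P\big(|F_{>t}-\beta(s)|\le u\mid s\big)\ge4/5.\tag{4}$$
At time $T$ we take $\beta=0$ instead, which also satisfies (4). Since $s$ is good, (4) implies
$$\mathbb P\big(|F_{\le t}+\beta(s)|\le2u\mid s\big)\ge3/5.\tag{5}$$

Call a transition $e$ from $s$ to $s'$ *regular* if $e$, $s$ and $s'$ are all good. Given $e$, the past has its law given $s$, and the future has its law given $s'$. The event $|F|\le u$, the event in (5) at $s$ and the event in (4) at $s'$ fail with total probability at most $4/5$. They can therefore occur together, which gives
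$$|\Delta(e)|\le4u,\qquad\text{where }\Delta(e)=f(e)+\beta(s')-\beta(s).$$

As long as $Z_0,\dots,Z_{2t}$ are all good, define $Y_t=F_{\le t}+\beta(S_t)$. By (5), $|Y_0|\le2u$. The increments of $Y$ are the $\Delta(E_t)$. Outside $\operatorname{hit}B$ we have $Y_T=F$, so $|F|\le(4T+2)u\le6Tu$.

Let $x_k=(6k-4)u$, and let $\tau_k$ be the first time at which $Y_t$ is defined and $|Y_t|>x_k$. At that time $|Y_t|\le x_k+4u$. By (4), given the past at $\tau_k$, with probability at least $4/5$,
$$x_k-u<|F|\le x_k+5u .$$
For $k=1$ this gives $\mathbb P(\tau_1<\infty)\le5p/4$. Since $x_{k+1}-u=x_k+5u$, it also gives
$$\tfrac45\,\mathbb P(\tau_{k+1}<\infty)\le\mathbb P(\tau_k<\infty,\ |F|>x_k+5u)\le\tfrac15\,\mathbb P(\tau_k<\infty).$$
Let $Y^*$ be the maximum of $|Y_t|$ over the times at which it is defined, or zero if there are none. We have shown that
$$\mathbb P(Y^*>x_k)\le5\cdot4^{-k}p.\tag{6}$$
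The last claim follows because $|F|\le Y^*$ outside $\operatorname{hit}B$. □

**Proof of Theorem 1.** For each $u>0$, Lemma 1(a) and Lemma 2 with $k=5$ give
$$\mathbb E\big[q\mathbf 1\{|F|>30u\}\big]\le\big(100\sqrt{c_0}+5\cdot4^{-5}\big)\,\mathbb P(|F|>u).$$
Integrate over $u$ and note that
$$30\big(100\sqrt{c_0}+5\cdot4^{-5}\big)<1/4.\tag{7}$$
This proves the theorem. □

## C. PROPAGATION OF ERRORS: VALUES

A clipped return is in general not a return. The next lemma shows that it is close to one. We keep the notation of Appendix B.

**Lemma 3.** *There are a universal constant $K_1$, a set of cells $B'$ with $\mathbb P(\operatorname{hit}B')\le2b$, and a reward $g$ with return $G$, such that:*

*(a) $G=F$ outside $\operatorname{hit}B'$;*

*(b) $|g|\le K_1u$ and $\sum_t\mathbb E\,g(E_t)^2\le K_1u^2$;*

*(c) $\mathbb E|G-\operatorname{clip}_{6ku}(F)|\le K_1u\,(kb+4^{-k}p)$ for every integer $k\ge1$.*

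PROOF. *Martingale differences.* Define $U_T=0$ and
$$U_{t-1}=\mathbf 1\{E_t\text{ regular}\}\,(\Delta(E_t)+U_t).$$
Thus $U_t$ adds up the later values of $\Delta$ until the first irregular transition.

Condition on a good state $S_t=s$. The stopping argument for (6) applies with $F_{>t}-\beta(s)$ in place of $F$, and with the partial sums of $\Delta$ after time $t$ in place of $Y$. It gives $\mathbb P(|U_t|>x_k\mid s)\le5\cdot4^{-k}$, so $\mathbb E[U_t^2\mid s]\le Ku^2$. At a bad state, $U_t=0$.

Put $V(s)=\mathbb E[U_t\mid s]$, so that $|V|\le Ku$. For a transition $e$ from $s$ to $s'$, put
$$\xi(e)=\mathbf 1\{e\text{ regular}\}\,(\Delta(e)+V(s'))-V(s).$$
The $\xi(E_t)$ are martingale differences bounded by $Ku$. Let $\sigma$ be the first time after $t$ with an irregular transition, or $T$ if there is none. The sum $\sum_{t<j\le\sigma}\xi(E_j)$ telescopes to $U_t-V(S_t)$. Hence
$$\mathbb E\Big[\sum_{t<j\le\sigma}\xi(E_j)^2\,\Big|\,S_t\Big]\le Ku^2.\tag{8}$$

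*Construction.* Call a state *safe* if, given that state, the probability of visiting a bad cell then or later is at most $1/2$. Safe states are good. Let $B'$ consist of $B$ and the unsafe states. From the first visit to $B'$, the set $B$ is hit with probability at least $1/2$. Thus $\mathbb P(\operatorname{hit}B')\le2b$.

For a transition $e$ of time $t$ leaving $s$, define
$$g(e)=\mathbf 1\{s\text{ safe}\}\,\big[\xi(e)+\mathbf 1\{t=1\}(\beta(s)+V(s))\big].$$
Outside $\operatorname{hit}B'$ the sum telescopes to $F$, which proves (a).

*Variance.* Let $m$ be the supremum, over all times $t$ and states $s$, of
$$\mathbb E\Big[\sum_{j>t}\mathbf 1\{S_{j-1}\text{ safe}\}\,\xi(E_j)^2\,\Big|\,S_t=s\Big].$$
It is finite because $\xi$ is bounded. From a safe state, an irregular transition occurs later with probability at most $1/2$. By (8), the expectation is then at most $Ku^2+m/2$. From an unsafe state nothing accumulates until a safe one is reached, so the same bound holds. Hence $m\le2Ku^2$. Since $|\beta|\le2u$ at good initial states, (b) follows.

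*Approximation.* On $\operatorname{hit}B'$, let $\zeta$ be the first $t$ such that one of $Z_0,\dots,Z_{2t}$ lies in $B'$. If $\zeta\ge1$, then
$$\sum_{t\le\zeta}g(E_t)=Y_{\zeta-1}+V(S_{\zeta-1})+\xi(E_\zeta).$$
If $\zeta=0$, this sum is empty and the initial state is unsafe. In both cases the sum is at most $Y^*+Ku$ in absolute value, and the rest of $G$ has conditional second moment at most $m$.

Outside $\operatorname{hit}B'$, we have $|G-\operatorname{clip}_{6ku}(F)|\le(Y^*-6ku)_+$. Combining the two events,
$$\mathbb E|G-\operatorname{clip}_{6ku}(F)|\le(12k+K)\,u\,\mathbb P(\operatorname{hit}B')+\mathbb E(Y^*-6ku)_+ .$$
By (6), the last term is at most $6u\sum_{j\ge k}5\cdot4^{-j}p=40u\,4^{-k}p$. This proves (c). □

**Proof of Proposition 1.** Since $C<\infty$, the Markov property shows that every trajectory possible under $\pi$ is possible under $\mathbb P$.

For any set $B$ of cells, let $\pi'$ follow $\pi$ until $B$ is first visited, and the logging policy afterwards. With $W$ as in Lemma 1, equation (3) gives
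$$\mathbb P_\pi(\operatorname{hit}B)=\mathbb E_{\pi'}W\le C\,\mathbb EW=C\,\mathbb P(\operatorname{hit}B).$$
By Lemma 2, $\mathbb P_\pi(|F|>6Tu)\le50C\,\mathbb P(|F|>u)$. Integrating over $u$ gives the first bound.

For the second, Lemma 3 gives $\mathbb P_\pi(\operatorname{hit}B')\le100Cp$. Outside this event $F=G$, and
$$\mathbb E_\pi|G|\le\sum_t\sqrt{C\,\mathbb E\,g(E_t)^2}\le\sqrt{K_1CT}\,u .\qquad\square$$

## D. FINITE SAMPLE ANALYSIS: LOCALLY RARE ERRORS

Write $\mathbb E_n$ and $\mathbb P_n$ for sample averages. For $R\in\mathcal R$, put $F=R-R_*$ and $\ell_R=|v-R|-|v-R_*|$. The triangle inequality gives $|\ell_R|\le|F|$ and, for any $I\in\{0,1\}$,
$$\ell_R\ge|F|-2I|F|-2(1-I)|v-R_*|.\tag{9}$$
Every solution of (1) has $\mathbb E_n\ell_{\hat R}\le0$.

**Proof of Theorem 2.** Apply Theorem 1 to $q(h)=\mathbb P(I=1\mid h)$. With (9), it gives $\mathbb E\ell_R\ge\frac12\mathbb E|F|-2\eta$. Moreover, $|\ell_R|\le1$ and $\mathbb E\ell_R^2\le\mathbb E|F|$.

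Put $\Lambda=\ln(3N/\delta)\ge1$. By Bernstein's inequality, with probability at least $1-\delta$, every $R$ in the net satisfies
$$\mathbb E_n\ell_R\ge\mathbb E\ell_R-\sqrt{\frac{2\Lambda\,\mathbb E|F|}{n}}-\frac{4\Lambda}{3n}\ge\frac14\mathbb E|F|-2\eta-\frac{4\Lambda}n .$$
A net point within $1/n$ of $\hat R$ has $\mathbb E_n\ell_R\le1/n$. Hence $\mathbb E|\hat R-R_*|\le8\eta+(16\Lambda+5)/n$. □

For an adversary who sees the log, we need uniform convergence. Call an event *simple* if it is a Boolean combination of at most ten events $\{F>0\}$, each $F$ being a return. Constants and weighted counts of visited cells are returns. In particular, $\operatorname{hit}B$ and $\{W>x\}$ are each of the form $\{F>0\}$.

**Lemma 4.** *There is a universal $K_0$ such that, with $\alpha=K_0\alpha_n$, the following holds with probability at least $1-\delta$. For every function $\varphi$ with values in $[0,M]$ whose level sets $\{\varphi>x\}$ are simple,*
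$$0.99\,\mathbb E\varphi-\alpha M\le\mathbb E_n\varphi\le1.01\,\mathbb E\varphi+\alpha M .$$

PROOF. We use the relative Vapnik–Chervonenkis inequalities [1, Theorem 5.1]. For a class of events with growth function $\Pi$, put $\Lambda=\ln\Pi(2n)+\ln(8/\delta)$. With probability at least $1-\delta$, every event $Q$ of the class satisfies
$$\mathbb P(Q)-\mathbb P_n(Q)\le2\sqrt{\mathbb P(Q)\Lambda/n},\qquad\mathbb P_n(Q)-\mathbb P(Q)\le2\sqrt{\mathbb P_n(Q)\Lambda/n}.$$
Returns form a vector space of dimension at most $D$. By Sauer's lemma, simple events therefore have $\ln\Pi(2n)\le KD\ln n$. The arithmetic–geometric mean inequality gives the claim for indicators, and integration over $x\in[0,M]$ gives the general case. □

**Proof of Theorem 3.** Work on the event of Lemma 4, and choose the constant in the theorem so that $\alpha\le p_{\min}/(1000T^2)$. Let $I$ be the indicator of $A$, and let $F$ be a return with $\mathbb E|F|>0$.

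At level $u=5\,\mathbb E|F|/p_{\min}$, Markov's inequality shows that no cell is bad. Lemma 2 then gives
$$\|F\|_\infty\le30T\,\mathbb E|F|/p_{\min}.\tag{10}$$
By Lemma 4, it follows that $\mathbb E_n|F|\ge0.96\,\mathbb E|F|$.

Now fix any level $u>0$. Let $B$ be its set of bad cells and $W$ the weight of Lemma 1, so that $0\le W\le3T$. The assumption on $A$ gives $\mathbb E_n[IW]\le c_0\mathbb E_nW$. Therefore
$$\begin{aligned}\mathbb E_n\big[I\mathbf 1\{|F|>30u\}\big]&\le\mathbb P_n(|F|>30u,\ \text{not }\operatorname{hit}B)+\mathbb P_n(\operatorname{hit}B,\ W\le\sqrt{c_0})+\sqrt{c_0}\,\mathbb E_nW\\&\le1.01\big(100\sqrt{c_0}+5\cdot4^{-5}\big)\,\mathbb P(|F|>u)+3T\alpha,\end{aligned}$$
by Lemmas 1, 2 and 4. By (10), the left side vanishes for $u\ge T\,\mathbb E|F|/p_{\min}$. Integrating up to this value and using (7),
$$\mathbb E_n[I|F|]\le\Big(\frac{1.01}4+\frac{90T^2\alpha}{p_{\min}}\Big)\mathbb E|F|\le0.35\,\mathbb E|F| .$$
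Averaging (9) for $F=\hat R-R_*$ gives $0\ge0.26\,\mathbb E|F|-2\,\mathbb E_n[(1-I)|v-R_*|]$, which proves the theorem. □

## E. FINITE SAMPLE ANALYSIS: ARBITRARY ERRORS

**Proof of Theorem 4.** Work on the event of Lemma 4, and put $\bar\varepsilon=\varepsilon+T^2\alpha$. Let $I$ indicate the indices with $|v_i-R_*(h_i)|>w$. Projecting the scores onto $[0,1]$ creates no new such index, so $\mathbb E_nI\le\varepsilon$.

Take $L=12k$, where $k\ge\max(2,K_1/6)$ is an integer chosen in Step 3. Until then, the constants $K$ do not depend on $k$.

Consider one round at scale $u\ge4w$, just after pruning. Let $o$ be the number of outliers divided by $n$. Let $\Omega$ be the event that no deleted transition is used, so that the active trajectories are exactly those in $\Omega$. Write
$$\mu[\varphi]=\mathbb E[\varphi\mathbf 1_\Omega],\qquad\mu_n[\varphi]=\mathbb E_n[\varphi\mathbf 1_\Omega].$$
If $\mathbb P(\Omega)=0$, no trajectory is active and the round creates no outlier. Otherwise, the law $\mathbb P(\cdot\mid\Omega)$ is proportional to a product of functions of consecutive cells, so it is Markov.

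Apply Lemmas 1–3 to this law, with the current error $F=R_*-\hat R$ and the level $2u$. Let $B$, $W$ and $G$ be the resulting objects, with weights and rewards extended by zero where they are undefined. Put $b=\mu(\operatorname{hit}B)$ and $p=\mu(|F|>2u)$. The bounds of these lemmas that are linear in $b$ and $p$ hold for $\mu$, after multiplication by $\mathbb P(\Omega)$.

All these objects depend on the data. This is harmless because Lemma 4 is uniform, and every function to which we apply it below has simple level sets.

*Step 1: bad cells are rarely hit.* If $I_i=0$, then $|y_i-F(h_i)|\le u/4$. An active trajectory with $|F|>2u$ is therefore corrupted or an outlier. Lemma 4 gives
$$p\le2(o+\bar\varepsilon).\tag{11}$$

The definition of bad cells gives $\mu[W\mathbf 1\{|F|>2u\}]\ge b/5$. After pruning, at most a tenth of the active trajectories through any cell are outliers. Using Lemma 1, Lemma 4, the bound $W\le3T$ and the Cauchy–Schwarz inequality,
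$$\begin{aligned}0.198\,b-3T\alpha&\le\mu_n\big[W\mathbf 1\{|F|>2u\}\big]\le\tfrac1{10}\mu_n[W]+\mu_n[IW]\\&\le0.101\,b+0.3\,T\alpha+\sqrt{\varepsilon\,(2.02\,b+9T^2\alpha)} .\end{aligned}$$
Solving for $b$ yields
$$b\le K\bar\varepsilon.\tag{12}$$
This bound does not involve $o$, which prevents errors from multiplying across rounds.

*Step 2: the linear program has a small value.* The reward given by Lemma 3 is bounded by $2K_1u\le Lu$, so it is feasible in (2). Clipping is 1-Lipschitz, and two clipped values differ by at most $2Lu$. Hence the minimum of (2), divided by $n$, is at most
$$\mu_n\big[|\operatorname{clip}_{Lu}(F)-G|\big]+2Lu\,\varepsilon .$$
The integrand is bounded by $2TLu$. By Lemma 4 and Lemma 3(c), this quantity is at most
$$2.02\,K_1u\,(kb+4^{-k}p)+2TLu\,\alpha+2Lu\,\varepsilon\le Ku\,(k\bar\varepsilon+4^{-k}p),\tag{13}$$
where the last step uses (12).

*Step 3: few outliers remain at the next scale.* Let $o'$ be the number of active trajectories whose new residual exceeds $u/2$ in absolute value, divided by $n$. Each of them either had $|y_i|>Lu$ or contributes more than $u/4$ to (2). The second kind is controlled by (13).

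An uncorrupted trajectory of the first kind has $|F|>6(k-1)\cdot2u$. By Lemmas 2 and 4, the first kind accounts for a fraction at most $\varepsilon+\alpha+1.01(b+20\cdot4^{-k}p)$. Together with (11) and (12), this gives
$$o'\le K_2\,(k\bar\varepsilon+4^{-k}o)$$
for a universal $K_2$ that does not depend on $k$. Fix $k$ large enough that $K_24^{-k}\le1/2$. This also fixes $L$.

*Step 4: summing over rounds.* Initially $u=1$, $\hat r=0$ and the scores lie in $[0,1]$, so there is no outlier. Pruning never adds outliers. By induction, their fraction never exceeds $o_*=2K_2k\bar\varepsilon$.

Each deletion deactivates fewer than ten trajectories per outlier removed. A round therefore deactivates a fraction at most $10\,o_*$, and there are at most $\log_2(1/w)$ rounds.

At termination $u<4w$. A trajectory that is active, uncorrupted and not an outlier thus has $|\hat R-R_*|\le u+w<5w$. Hence
$$\mathbb P_n\big(|\hat R-R_*|>5w\big)\le\varepsilon+\big(1+10\log_2(1/w)\big)\,o_* .$$
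Lemma 4 transfers this bound to $\mathbb P$. Finally, $|\hat r|\le L\sum_{j\ge0}2^{-j}=2L$. □
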